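# A Short Derivation of the Linear Minimax Regret Estimator of Bounded Deterministic Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eldar, Ben-Tal, and Nemirovski determined the linear estimator with the smallest worst-case regret in a full-rank linear model, when the parameter vector lies in a centered ellipsoid whose axes are eigenvectors of the information matrix. We give a short proof of their theorem under the same assumptions. It rests on one inequality, which compares an arbitrary linear estimator with an explicit diagonal one and also yields uniqueness of the optimum. We then derive their two special cases, in which the weighting matrix is the information matrix or the identity, without duality theory. In the second case, one convex problem in two unknowns replaces a family of problems in three unknowns.**

***Index Terms*—Bounded parameters, linear estimation, mean-squared error, minimax regret, shrinkage.**

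## I. INTRODUCTION

In the linear model $\mathbf y=\mathbf{Hx}+\mathbf w$, with a deterministic parameter vector $\mathbf x$ and noise covariance $\mathbf C_w$, the mean-squared error (MSE) of a biased linear estimator varies with $\mathbf x$. A further criterion is therefore needed to choose among such estimators. When $\mathbf x$ is confined to an ellipsoid $\mathbf x^*\mathbf{Tx}\le L^2$, the classical criterion is the largest MSE over the ellipsoid [1], [2].

Eldar, Ben-Tal, and Nemirovski [3] use instead the largest *regret*, which is the amount by which the MSE exceeds that of the best linear estimator designed with knowledge of $\mathbf x$. Eldar and Merhav [4] study the corresponding criterion for random $\mathbf x$. The main theorem of [3] assumes that $\mathbf T$ and the information matrix $\mathbf H^*\mathbf C_w^{-1}\mathbf H$ have a common orthonormal eigenbasis. It states that the optimal estimator multiplies the least-squares coordinates in this basis by real gains, and that these gains solve a convex problem.

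The proof in [3], which is the simplest earlier one that we know of, first computes the benchmark MSE by matrix differentiation and the matrix inversion lemma. It then has three stages. A projection reduces the unknown to a square matrix. Next, the objective is shown to be invariant under conjugation by sign matrices, and convexity of the solution set is used to average all conjugates of an optimal matrix. Finally, a lemma on convexity along rays locates the worst parameter vector. The two special cases treated in [3] each require, in addition, Lagrange duality and an analysis of the Karush–Kuhn–Tucker (KKT) conditions.

Here we do not analyze an optimal matrix. We read off one real gain per coordinate from an *arbitrary* linear estimator, and check that the diagonal estimator with those gains is at least as good. The check consists of expanding one square and choosing signs so that cross terms are nonnegative. It replaces the first two stages and uses no convexity. The third stage reduces to the fact that a nonnegative fraction does not decrease when its denominator is lowered, and the benchmark follows from the Cauchy–Schwarz inequality.

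These tools are classical. The expansion of the variance is the one used to prove the Gauss–Markov theorem, and Segert [5] uses a split into diagonal and off-diagonal parts for a bias-constrained version of that theorem. Sign symmetry, which [3] applies to the estimator, is applied here to the parameter vector. This device, usually with random signs, is familiar from the theory of linear minimax risk over hyperrectangles; see [2] and [6, Ch. 4]. The truncation of the gains in the special cases parallels that in Pinsker's filter [1]. The estimators themselves are due to [3], and our contribution is the shorter derivation.

Section II fixes the setting, and Section III proves the main theorem. Sections IV and V treat $\mathbf T=\mathbf H^*\mathbf C_w^{-1}\mathbf H$ and $\mathbf T=\mathbf I$. Section VI gives two small examples.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Vectors and matrices are complex, and all arguments apply unchanged to real data. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max(a,0)$.

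The observations are $\mathbf y=\mathbf{Hx}+\mathbf w$. The $n\times m$ matrix $\mathbf H$ is known and has rank $m$, and the noise $\mathbf w$ has mean zero and positive definite covariance $\mathbf C_w$. The parameter vector is *feasible* if $\mathbf x^*\mathbf{Tx}\le L^2$, where $L>0$. As in [3], we assume that

$$
\mathbf Q\triangleq\mathbf H^*\mathbf C_w^{-1}\mathbf H=\mathbf V\boldsymbol\Sigma\mathbf V^*,\qquad \mathbf T=\mathbf V\boldsymbol\Lambda\mathbf V^*. \tag{1}
$$

Here $\mathbf V$ is unitary with columns $\mathbf v_i$, and $\boldsymbol\Sigma$, $\boldsymbol\Lambda$ are diagonal with entries $\sigma_i>0$, $\lambda_i>0$. We order the columns so that $\sigma_1\ge\dots\ge\sigma_m$. Sums over $i$ run from $1$ to $m$.

The estimator $\hat{\mathbf x}=\mathbf{Gy}$ has variance $\|\mathbf G\|_w^2\triangleq\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)$. Thus $\|\mathbf G\|_w$ is the Frobenius norm of $\mathbf G\mathbf C_w^{1/2}$, and

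$$
\operatorname{MSE}(\mathbf x,\mathbf G)=E\|\mathbf{Gy}-\mathbf x\|^2=\|\mathbf G\|_w^2+\|(\mathbf I-\mathbf{GH})\mathbf x\|^2. \tag{2}
$$

The benchmark is $\operatorname{MSE}^o(\mathbf x)=\min_{\mathbf G}\operatorname{MSE}(\mathbf x,\mathbf G)$. The regret and its worst-case value are

$$
\mathcal R(\mathbf x,\mathbf G)=\operatorname{MSE}(\mathbf x,\mathbf G)-\operatorname{MSE}^o(\mathbf x),\qquad
\mathcal W(\mathbf G)=\max_{\mathbf x^*\mathbf{Tx}\le L^2}\mathcal R(\mathbf x,\mathbf G).
$$

The problem is to minimize $\mathcal W$ over all $m\times n$ matrices.

For $\mathbf d\in\mathbb R^m$ and $\mathbf D=\operatorname{diag}(\mathbf d)$, the *diagonal estimator* with gains $\mathbf d$ is

$$
\mathbf G_{\mathbf d}=\mathbf{VDV}^*\mathbf Q^{-1}\mathbf H^*\mathbf C_w^{-1}. \tag{3}
$$

Unit gains give the least-squares estimator. Theorem 1 shows that the minimizer of $\mathcal W$ is diagonal and characterizes its gains. Theorems 2 and 3 determine the gains for $\mathbf T=\mathbf Q$ and $\mathbf T=\mathbf I$. The theorems are numbered as in [3], and no result of [3] is used in their proofs.

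## III. MINIMAX REGRET ESTIMATOR

We start with the benchmark. Let $q=\mathbf x^*\mathbf{Qx}=\|\mathbf C_w^{-1/2}\mathbf{Hx}\|^2$. For every $\mathbf G$, the triangle and Cauchy–Schwarz inequalities give

$$
\|\mathbf x\|\le\|(\mathbf I-\mathbf{GH})\mathbf x\|+\|\mathbf G\|_w\sqrt q\le\sqrt{(1+q)\operatorname{MSE}(\mathbf x,\mathbf G)}.
$$

Equality holds for $\mathbf G=\mathbf{xx}^*\mathbf H^*\mathbf C_w^{-1}/(1+q)$, which has variance $q\|\mathbf x\|^2/(1+q)^2$ and squared bias $\|\mathbf x\|^2/(1+q)^2$. Hence

$$
\operatorname{MSE}^o(\mathbf x)=\frac{\|\mathbf x\|^2}{1+\mathbf x^*\mathbf{Qx}}. \tag{4}
$$

***Theorem 1:*** *In the model of Section II, with $\mathbf Q$ and $\mathbf T$ satisfying (1), define*

$$
\mathcal S=\Big\{\mathbf s\in\mathbb R^m: s_i\ge0,\ \sum_i\lambda_is_i=L^2\Big\},\qquad
\Phi_{\mathbf d}(\mathbf s)=\sum_i(1-d_i)^2s_i-\frac{\sum_is_i}{1+\sum_i\sigma_is_i}.
$$

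*Exactly one linear estimator minimizes the worst-case regret. It is $\hat{\mathbf x}=\mathbf G_{\mathbf d}\mathbf y$, where $(\tau,\mathbf d)$ is the unique solution of the convex problem*

$$
\min_{\tau,\mathbf d}\Big\{\tau:\ \sum_i\frac{d_i^2}{\sigma_i}\le\tau,\quad \max_{\mathbf s\in\mathcal S}\Phi_{\mathbf d}(\mathbf s)+\sum_i\frac{d_i^2}{\sigma_i}\le\tau\Big\}. \tag{5}
$$

*The optimal $\tau$ is the minimax regret.*

*Proof:* The smallest $\tau$ allowed in (5) for a given $\mathbf d$ is

$$
f(\mathbf d)=\sum_i\frac{d_i^2}{\sigma_i}+\Big(\max_{\mathbf s\in\mathcal S}\Phi_{\mathbf d}(\mathbf s)\Big)_+. \tag{6}
$$

This is a positive definite quadratic form plus a finite, nonnegative, convex function of $\mathbf d$, so it has exactly one minimizer. We show that $f(\mathbf d)=\mathcal W(\mathbf G_{\mathbf d})$, and then that every nondiagonal estimator is strictly worse than some diagonal one.

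Write $\mathbf x=\sum_iz_i\mathbf v_i$ and $s_i=|z_i|^2$. By (1) and (4), both $\mathbf x^*\mathbf{Tx}$ and $\operatorname{MSE}^o(\mathbf x)$ depend only on $\mathbf s$. Since $\mathbf G_{\mathbf d}\mathbf H=\mathbf{VDV}^*$ and $\|\mathbf G_{\mathbf d}\|_w^2=\sum_id_i^2/\sigma_i$, we have

$$
\mathcal R(\mathbf x,\mathbf G_{\mathbf d})=\sum_i\frac{d_i^2}{\sigma_i}+\Phi_{\mathbf d}(\mathbf s).
$$

Feasible $\mathbf x$ correspond to the vectors $\mathbf s=t\mathbf s'$ with $\mathbf s'\in\mathcal S$ and $0\le t\le1$. Scaling by $t$ can only lower the denominator in $\Phi_{\mathbf d}$, so $\Phi_{\mathbf d}(t\mathbf s')\le t\,\Phi_{\mathbf d}(\mathbf s')$, with equality at $t=0$ and $t=1$. Therefore $\mathcal W(\mathbf G_{\mathbf d})=f(\mathbf d)$.

Now let $\mathbf G$ be arbitrary, and put

$$
d_i=\operatorname{Re}(\mathbf v_i^*\mathbf{GHv}_i).
$$

From $\mathbf C_w\mathbf G_{\mathbf d}^*=\mathbf{HV}\boldsymbol\Sigma^{-1}\mathbf{DV}^*$ we get $\operatorname{Re}\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G_{\mathbf d}^*)=\sum_id_i^2/\sigma_i=\|\mathbf G_{\mathbf d}\|_w^2$. Expanding $\|\mathbf G-\mathbf G_{\mathbf d}\|_w^2$ then gives

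$$
\|\mathbf G\|_w^2=\|\mathbf G_{\mathbf d}\|_w^2+\|\mathbf G-\mathbf G_{\mathbf d}\|_w^2. \tag{7}
$$

For a feasible $\mathbf x$, let $\mathbf b_i=z_i(\mathbf I-\mathbf{GH})\mathbf v_i$, so that $\|\mathbf b_i\|\ge|\mathbf v_i^*\mathbf b_i|\ge|z_i|\,|1-d_i|$. Choose $\epsilon_i=\pm1$ one at a time so that $\operatorname{Re}\big(\epsilon_i\mathbf b_i^*\sum_{j<i}\epsilon_j\mathbf b_j\big)\ge0$. The vector $\mathbf x'=\sum_i\epsilon_iz_i\mathbf v_i$ then satisfies

$$
\|(\mathbf I-\mathbf{GH})\mathbf x'\|^2=\Big\|\sum_i\epsilon_i\mathbf b_i\Big\|^2\ge\sum_i\|\mathbf b_i\|^2\ge\sum_i(1-d_i)^2s_i=\|(\mathbf I-\mathbf G_{\mathbf d}\mathbf H)\mathbf x\|^2. \tag{8}
$$

It has the same $\mathbf s$ as $\mathbf x$, so it is feasible and has the same benchmark. Adding (7) and (8), subtracting this benchmark, and maximizing over $\mathbf x$, we obtain

$$
\mathcal W(\mathbf G)\ge\mathcal W(\mathbf G_{\mathbf d})+\|\mathbf G-\mathbf G_{\mathbf d}\|_w^2. \tag{9}
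$$

The last term is positive unless $\mathbf G=\mathbf G_{\mathbf d}$, which completes the proof. $\square$

Both special cases will follow from (6) and one scalar fact. For $u\ge0$, the real number $d$ of least modulus with $(1-d)^2\le u$ is

$$
\delta(u)=(1-\sqrt u)_+. \tag{10}
$$

The function $\delta^2$ is continuous, and for $u>0$ it has the nondecreasing derivative $-(u^{-1/2}-1)_+$. In particular, it is convex.

## IV. MINIMAX REGRET ESTIMATOR WITH $\mathbf T=\mathbf H^*\mathbf C_w^{-1}\mathbf H$

Let $\lambda_i=\sigma_i$ and $c=1/(1+L^2)$. On the simplex $\mathcal S$, the function $\Phi_{\mathbf d}(\mathbf s)=\sum_i((1-d_i)^2-c)s_i$ is linear. Its maximum is attained at a vertex and equals $L^2\max_i((1-d_i)^2-c)/\sigma_i$. Thus

$$
f(\mathbf d)=\min_{\rho\ge0}\Big\{\sum_i\frac{d_i^2}{\sigma_i}+L^2\rho:\ (1-d_i)^2\le c+\rho\sigma_i\ \text{ for all } i\Big\}.
$$

To minimize $f$, fix $\rho$ and minimize over $\mathbf d$ first. By (10), this gives $d_i=\delta(c+\rho\sigma_i)$. It remains to minimize $L^2\rho+\sum_i\delta(c+\rho\sigma_i)^2/\sigma_i$ over $\rho\ge0$. The derivative of this function is $-\phi(\rho)$, where

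$$
\phi(\rho)=\sum_i\Big(\frac1{\sqrt{c+\rho\sigma_i}}-1\Big)_+-L^2. \tag{11}
$$

The function $\phi$ is continuous and decreases strictly until it reaches $-L^2$, where it stays. The best $\rho$ is therefore $0$ if $\phi(0)\le0$, and the unique positive root of $\phi$ otherwise. With $r=\sqrt{1+L^2}>1$, we have $\phi(0)=(r-1)(m-1-r)$. Hence $\phi(0)\le0$ exactly when $L^2\ge(m-1)^2-1$. We have proved the following.

***Theorem 2:*** *In the model of Section II, let $\mathbf T=\mathbf Q$. If $L^2\ge(m-1)^2-1$, the linear minimax regret estimator is*

$$
\hat{\mathbf x}=\Big(1-\frac1{\sqrt{1+L^2}}\Big)\mathbf Q^{-1}\mathbf H^*\mathbf C_w^{-1}\mathbf y.
$$

*Otherwise, the function (11) has a unique positive root $\rho_*$, and the estimator is $\mathbf G_{\mathbf d}\mathbf y$ with*

$$
d_i=\Big(1-\sqrt{\rho_*\sigma_i+\frac1{1+L^2}}\Big)_+.
$$

Because the $\sigma_i$ are ordered, any zero gains come first. Their number is the index $k(\rho_*)$ of [3, Th. 2].

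## V. MINIMAX REGRET ESTIMATOR WITH $\mathbf T=\mathbf I$

Now $\sum_is_i=L^2$ on $\mathcal S$, so $\Phi_{\mathbf d}(\mathbf s)=\sum_i(1-d_i)^2s_i-L^2/u$ there, with $u=1+\sum_i\sigma_is_i$. Suppose that the scalars $\lambda,\mu$ satisfy

$$
\mu\ge0,\qquad (1-d_i)^2+\mu\sigma_i\le\lambda\ \text{ for all } i. \tag{12}
$$

The inequality $L^2/u+\mu u\ge2L\sqrt\mu$ gives, for every $\mathbf s\in\mathcal S$,

$$
\Phi_{\mathbf d}(\mathbf s)\le\sum_i\big((1-d_i)^2+\mu\sigma_i\big)s_i+\mu-2L\sqrt\mu\le g(\lambda,\mu), \tag{13}
$$

where

$$
g(\lambda,\mu)=L^2\lambda+\mu-2L\sqrt\mu=L^2(\lambda-1)+(\sqrt\mu-L)^2.
$$

This bound is attained. Let $\mathbf s$ maximize $\Phi_{\mathbf d}$ on $\mathcal S$, and take $\mu=L^2/u^2$, so that the first inequality in (13) is an equality. Put $p_i=(1-d_i)^2+\mu\sigma_i$ and $\lambda=\max_ip_i$. Moving mass from $s_i$ to $s_j$ changes $\Phi_{\mathbf d}$ at the rate $p_j-p_i$. By maximality, $p_i=\lambda$ whenever $s_i>0$, so the second inequality is also an equality.

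It follows that $f(\mathbf d)$ is the minimum of $\sum_id_i^2/\sigma_i+g(\lambda,\mu)_+$ over the pairs satisfying (12). Again we minimize over $\mathbf d$ first. The constraints (12) can be met exactly when $\mu\ge0$ and $\lambda\ge\sigma_1\mu$, and then (10) gives $d_i=\delta(\lambda-\sigma_i\mu)$. We are left with

$$
\min_{\mu\ge0,\ \lambda\ge\sigma_1\mu}F(\lambda,\mu),\qquad F(\lambda,\mu)=\sum_i\frac{\delta(\lambda-\sigma_i\mu)^2}{\sigma_i}+g(\lambda,\mu)_+. \tag{14}
$$

On this closed domain, $F$ is convex and continuous, and it tends to infinity as $\lambda+\mu\to\infty$. The minimum is therefore attained.

To recover the formulation of [3], note that for $\lambda\ge1+\sigma_1\mu$ we have $F=g$, which increases strictly with $\lambda$. Every minimizer thus has $\lambda\le1+\sigma_1\mu$. Taking the largest $k$ with $\lambda\le1+\sigma_k\mu$ places it in one of the sets

$$
\mathcal P_k=\{(\lambda,\mu):\ \mu\ge0,\ \ \sigma_1\mu\le\lambda\le1+\sigma_k\mu,\ \text{ and }\lambda\ge1+\sigma_{k+1}\mu\text{ if }k<m\}.
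$$

Each $\mathcal P_k$ is closed and contains $(1,0)$, so $F$ has a minimum on it. On $\mathcal P_k$, the gain $\delta(\lambda-\sigma_i\mu)$ equals $1-\sqrt{\lambda-\sigma_i\mu}$ for $i\le k$ and vanishes for $i>k$. This proves the last theorem.

***Theorem 3:*** *In the model of Section II, let $\mathbf T=\mathbf I$. The linear minimax regret estimator is $\mathbf G_{\mathbf d}\mathbf y$ with*

$$
d_i=\big(1-\sqrt{\lambda-\sigma_i\mu}\big)_+,
$$

*where $(\lambda,\mu)$ is any solution of the convex problem (14). Equivalently, one may minimize $F$ on each of $\mathcal P_1,\dots,\mathcal P_m$ and keep a minimizer from a set $\mathcal P_k$ with the smallest value. Then $d_i=1-\sqrt{\lambda-\sigma_i\mu}$ for $i\le k$, and $d_i=0$ for $i>k$.*

Minimizing $\tau$ subject to $F(\lambda,\mu)\le\tau$ and $(\lambda,\mu)\in\mathcal P_k$ is exactly the problem $(\Gamma_k)$ of [3, Eq. (75)]. The $m$ problems solved there are thus pieces of the single problem (14).

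## VI. EXAMPLES

The first example shows why (8) passes from $\mathbf x$ to $\mathbf x'$. Let $m=n=2$, $\mathbf H=\mathbf C_w=\mathbf T=\mathbf V=\mathbf I$, and $L^2=2$. Let every entry of $\mathbf G$ be $1/4$, so that $\mathbf G_{\mathbf d}=\mathbf I/4$. Formula (2) gives the following values.

| Parameter vector | MSE of $\mathbf G$ | MSE of $\mathbf G_{\mathbf d}$ |
|---|---|---|
| $(1,1)$ | $3/4$ | $5/4$ |
| $(1,-1)$ | $9/4$ | $5/4$ |

The diagonal estimator is not better at every point. However, the advantage of $\mathbf G$ at $(1,1)$ is lost after one sign change, while the benchmark remains $2/3$.

The second example shows both regimes of Theorem 2. Let $\mathbf H=\mathbf C_w=\mathbf T=\mathbf I$ and $L^2=3$. For $m\le3$, the optimal estimator is $\mathbf y/2$, with worst-case regret $m/4$. For $m\ge4$, the equation $\phi(\rho_*)=0$ gives $\sqrt{c+\rho_*}=m/(m+3)$. The optimal estimator is then $3\mathbf y/(m+3)$, with worst-case regret $3m/(m+3)-3/4$.

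## VII. CONCLUSION

We have reproved the three theorems of [3] under their original assumptions. The main theorem follows from the comparison (9): passing from any linear estimator to the associated diagonal one lowers the worst-case regret by at least the variance of their difference. The special cases follow by taking each gain as small as its constraint permits.

The common eigenbasis in (1) ensures that sign changes preserve both the constraint and the benchmark. Weighting matrices that do not commute with $\mathbf Q$ lie outside the scope of this argument, as they do in [3].
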